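# Sharp Width Separations in Symmetric Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $1+D/N$, the symmetric width that analytic DeepSets need in order to match a Relational Network on sets of $N$ elements in dimension $D$. We construct a function that a Relational Network approximates efficiently with one pooled feature, and whose optimal squared error over DeepSets of symmetric width $L\le T$ is exactly $1-L/T$, where $T=\binom{N+D-1}{D}-1$. Width $\binom{N+D}{D}-1$ is known to suffice for every analytic symmetric target. The previous lower bound, due to Zweig and Bruna, was $N^{-2}\exp(\Omega(\min(D,\sqrt N)))$. We also prove exponential separations between consecutive orders of Janossy pooling, and between DeepSets with equivariant layers and Relational Networks.

## 1 Introduction

A network that acts on a set must combine information from its elements without using their order. DeepSets [19] does so by summing features of single elements, and Relational Networks [15] by summing features of pairs. In both architectures, everything the output depends on passes through these sums. Their number, the *symmetric width*, is therefore a basic measure of cost.

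Zweig and Bruna [20] showed that, for analytic activations, pairs can be exponentially cheaper. They found a function that is easy for a Relational Network, but on which DeepSets has squared error at least $1/12$ up to symmetric width $N^{-2}\exp(\Omega(\min(D,\sqrt N)))$. In the other direction, DeepSets becomes universal once it can pool all

$$L^*=\binom{N+D}{D}-1$$

nonconstant monomials of degree at most $N$. These bounds are far apart. For $N=D$ they are $e^{\Omega(\sqrt N)}$ and roughly $4^N$, and if either parameter is fixed the lower bound does not grow at all.

We show that the upper bound is essentially the truth. A single efficiently computable pairwise function forces DeepSets to pay almost the full price of universality.

**Summary of Contributions.**

- We raise the lower bound to $\frac{N}{N+D}(L^*+1)-1$, and compute the optimal error for our hard function at every width (Theorem 2.4).
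- We separate $k$-ary from $(k+1)$-ary pooling exponentially, for every fixed $k$ (Theorem 2.5).
- We answer the question about equivariant layers raised in [20]. They can reduce the width exponentially, but they leave an exponential gap to Relational Networks (Theorem 2.6).
- For exact representation, we obtain the same width bound on real inputs, with finite smoothness in place of analyticity (Proposition 4.1).

## 2 Setup and Main Result

### 2.1 Symmetric Architectures

An input is a matrix $X\in\mathbb C^{D\times N}$ with columns $x_1,\dots,x_N$. We write $\mathbb D$ for the closed unit disc, $S^1$ for the unit circle, and $\|\cdot\|_\infty$ for the supremum over inputs with entries in $\mathbb D$. As in [20], *analytic* means entire.

**Definition 2.1.** The class $\mathrm{Sym}^k_L$ consists of the functions

$$f(X)=\rho(\phi_1(X),\dots,\phi_L(X)),\qquad \phi_l(X)=\sum_{n_1,\dots,n_k=1}^N\psi_l(x_{n_1},\dots,x_{n_k}),$$

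where $\rho$ and the $\psi_l$ are analytic.

This is $k$-ary Janossy pooling [13]. The class $\mathrm{Sym}_L:=\mathrm{Sym}^1_L$ is DeepSets, and $\mathrm{Sym}^2_L$ is the Relational Network. The maps $\rho$ and $\psi_l$ may be networks of any size with analytic activations.

**Definition 2.2.** The class $\mathrm{Eq}_L$ consists of the functions $\rho(\phi_1,\dots,\phi_L)$ with

$$\phi_l(X)=\sum_{n=1}^N\psi_l\big(x_n,\phi_1(X),\dots,\phi_{l-1}(X)\big),$$

where $\rho$ and the $\psi_l$ are analytic.

Here pooled values are sent back to the elements. This covers any stack of the sum-pooling equivariant layers of [19] with $L$ pooled channels in total.

**Definition 2.3.** A family of functions $g\in\mathrm{Sym}^k_1$ is *efficient* if for every $\epsilon\in(0,1)$ and every non-affine analytic activation $\sigma$ there is a $\sigma$-network $\psi$ with

$$\Big\|g-\sum_{n_1,\dots,n_k}\psi(x_{n_1},\dots,x_{n_k})\Big\|_\infty\le\epsilon,$$

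of width $\mathrm{poly}(N,D,\log\frac1\epsilon)$, weights $O(1)$, and depth $O(\log ND)$. For $\sigma=\exp$ we require depth $O(\log D)$. The constants may depend only on $\sigma$.

### 2.2 Main Result

**Theorem 2.4 (Sharp width separation).** Let $N,D\ge2$ and $T=\binom{N+D-1}{D}-1$. There are a distribution $\mu$ on $(S^1)^{D\times N}$ and a symmetric polynomial $g$, with $\|g\|_{L_2(\mu)}=1$ and $\|g\|_\infty\le2N^2$, such that:

- For every $L\ge1$,
$$\inf_{f\in\mathrm{Sym}_L}\|f-g\|^2_{L_2(\mu)}=\max\Big(0,\,1-\frac LT\Big).$$
- The function $g$ lies in $\mathrm{Sym}^2_1$ and is efficient.

**Remark 1.** The power sums of degree at most $N$ generate all symmetric polynomials [14]. Hence no analytic symmetric target is hard for $L\ge L^*$. Since $L^*+1=(1+D/N)(T+1)$, no other target or distribution can improve the threshold by more than about this factor, which is at most $2$ when $D\le N$.

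| Regime | Lower bound of [20] | Our bound $T$ | Universal width $L^*$ |
|---|---|---|---|
| $N=D$ | $e^{\Omega(\sqrt N)}$ | $\Theta(4^N/\sqrt N)$ | $\Theta(4^N/\sqrt N)$ |
| $D$ fixed | does not grow | $\Theta(N^D)$ | $\Theta(N^D)$ |
| $N$ fixed | does not grow | $\Theta(D^{N-1})$ | $\Theta(D^N)$ |

**Remark 2.** For $L=o(T)$ the error tends to $1$, which is the error of the zero function. The upper bound also improves on [20]: it uses bounded weights and applies to every non-affine analytic activation.

The construction extends to interactions of higher order.

**Theorem 2.5 (Pooling hierarchy).** Let $k\ge1$, $N\ge2k$ and $D\ge\max(k,2)$, and put

$$T_k=\binom{\lfloor N/k\rfloor+\lfloor D/k\rfloor-1}{\lfloor D/k\rfloor}-1.$$

There are a distribution $\mu_k$ on $(S^1)^{D\times N}$ and an efficient $g_k\in\mathrm{Sym}^{k+1}_1$, with $\|g_k\|_{L_2(\mu_k)}=1$ and $\|g_k\|_\infty\le2N^{k+1}$, such that

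$$\inf_{f\in\mathrm{Sym}^k_L}\|f-g_k\|^2_{L_2(\mu_k)}\ge1-\frac{kL}{T_k}.$$

**Theorem 2.6 (Equivariant layers).**

1. The function $g$ of Theorem 2.4 agrees $\mu$-almost surely with a member of $\mathrm{Eq}_{D+1}$.
2. Let $N\ge7$ and $D\ge2$, and put
$$m=\Big\lfloor\frac{N-1}2\Big\rfloor,\qquad r=\min(m,D-1),\qquad Q=1+\Big\lfloor\frac{\max(m,D-1)}r\Big\rfloor.$$
There are a distribution $\tilde\mu$ on $(S^1)^{D\times N}$ and an efficient $\tilde g\in\mathrm{Sym}^2_1$, with $\|\tilde g\|_{L_2(\tilde\mu)}=1$ and $\|\tilde g\|_\infty\le5\sqrt Q$, such that
$$\inf_{f\in\mathrm{Eq}_L}\|f-\tilde g\|^2_{L_2(\tilde\mu)}\ge1-\frac{2L}{Q^r}.$$

**Remark 3.** For $1\le a\le b$ we have $\log\binom{a+b}a=\Theta(a\log(1+b/a))$. It follows that $\log Q^r$ and, for fixed $k$, $\log(T_k+1)$ are both $\Theta(\log L^*)$. These two lower bounds are therefore optimal up to a constant factor in the exponent.

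## 3 Related Work

### 3.1 Analytic Symmetric Networks

The closest work is [20], whose model we adopt. As there, the target and the distribution are constructed together, though ours are different. We borrow three ideas from that paper: sampling set elements along a line using eigenvalues of a random unitary matrix, turning symmetric width into a rank constraint, and extracting monomials from an activation by averaging over roots of unity.

### 3.2 Symmetric Network Expressivity

If $\rho$ need only be continuous, the required width is much smaller. It is $N$ when $D=1$ [17]. In general, polynomial width suffices [18], and $2ND+1$ is enough on compact real domains [2, 9]. An exponential width separation therefore needs some restriction on the maps. Chen, Chen and Lu [6] showed that $\rho$ can be less regular than the target when the features are polynomial generators.

In the continuous setting, Syed, Nambiar and Siegel [16] proved lower bounds of $D(N-1)$ for DeepSets and $\Omega_k((D(N-k))^{1/k})$ for $k$-ary pooling. They use $k$ elements as labels and the other $N-k$ as data, and exploit the fact that no $k$-tuple sees both the data and all the labels. We use the same division and a similar count. Their Borsuk–Ulam argument measures the data by its dimension $D(N-k)$, whereas analyticity lets us measure it by its exponentially many power sums.

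For Boolean inputs and noisy sums, Bhattacharyya [4] proved a nearly linear lower bound for stacked DeepSets, and showed that nearly linear overhead always suffices in that model.

### 3.3 Communication Complexity

Our main target is an analytic version of the index function of one-way communication [11]. Its higher-order form resembles the addressing functions of [3]. Bounding smooth communication by the rank of a matrix of derivatives goes back to Abelson [1], and Lemma F.1 adapts his mixed-Hessian argument. Applied to the input coordinates, that argument yields at most $ND$. We apply it to power sums.

### 3.4 Polynomial Constructions

We use the orthogonality of power sums under Haar measure [7, 8, 12] and classical interpolation by Fejér kernels [21]. Theorem 2.6 also uses the Bohnenblust–Hille construction [5] of bounded polynomials with many coefficients of equal size.

## 4 Warmup: Exact Representation on Real Inputs

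The mechanism is easiest to see when no error is allowed. In that case finite smoothness is enough, and the target can be the sum of unnormalized attention scores.

**Proposition 4.1.** Let $N\ge2$ and $g_0(X)=\sum_{n,n'}e^{\langle x_n,x_{n'}\rangle}$. Suppose that $g_0(X)=\rho(\sum_n\psi(x_n))$ on $(-1,1)^{D\times N}$, where $\psi:\mathbb R^D\to\mathbb R^L$ is $C^{N-1}$ and $\rho:\mathbb R^L\to\mathbb R$ is $C^1$. Then $L\ge\binom{N+D-1}D-1$.

*Proof.* Fix $1\le j\le N-1$. Take a monic polynomial of degree $j$ with distinct real roots, and perturb its constant term slightly. Let $a$ and $a'$ be the two lists of real roots, padded with zeros to length $N-1$. By Newton's identities, their power sums $s_i,s_i'$ agree for $i<j$, and $\theta:=s_j-s_j'\ne0$.

For $u\in(-1,1)^D$, $v\in\mathbb R^D$ and small $t$, let $X_t=(ta_1v,\dots,ta_{N-1}v,u)$. Define $X_t'$ in the same way from $a'$. By Taylor's theorem, their pooled vectors differ by $\theta t^j\partial_v^j\psi(0)/j!+o(t^j)$. Both tend to $w(u)=(N-1)\psi(0)+\psi(u)$, so the mean value theorem gives

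$$g_0(X_t)-g_0(X_t')=\frac{\theta t^j}{j!}\,\nabla\rho(w(u))\cdot\partial_v^j\psi(0)+o(t^j).$$

On the other hand,

$$g_0(X_t)=e^{|u|^2}+\sum_{i\ge0}\frac{2t^is_i\langle v,u\rangle^i+t^{2i}s_i^2|v|^{2i}}{i!}.$$

Comparing the terms of order $t^j$ in the difference, we obtain

$$2\langle v,u\rangle^j=\sum_{l=1}^L\partial_v^j\psi_l(0)\;\partial_l\rho(w(u)).$$

The $j$th powers of linear forms span the homogeneous polynomials of degree $j$. Thus the span of the $L$ functions $u\mapsto\partial_l\rho(w(u))$ contains every monomial of degree $1,\dots,N-1$. There are $\binom{N+D-1}D-1$ of these. ∎

## 5 Proof Sketch of Main Result

### 5.1 Challenges for a Sharp Bound

The proof in [20] isolates the part of a network that is quadratic in the power sums. The two factors share one degree budget, so each can use only a fraction of it. In addition, the bounded target used there involves power sums of degree $D^2$, which causes the restriction to $\sqrt N$.

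The warmup avoids the first loss. It linearizes in $N-1$ elements and allows arbitrary dependence on the last one. It remains to make this linearization stable in $L_2$, and to find a bounded target that gives all $T$ directions equal weight.

### 5.2 Sketch of Main Result (lower bound)

We split the input into a *cluster* of $N-1$ elements and one *query*. The query encodes a multi-index $\alpha$, and the target returns the power sum $\sum_nx_n^\alpha$ of the cluster.

Under our distribution, correlating a function with a power sum of the cluster obeys the chain rule, just as a derivative at the origin does (Lemma A.2). The component of $f$ along the power sums is therefore a combination of the components of $\phi_1,\dots,\phi_L$. The query affects only the coefficients of this combination. One $L$-dimensional subspace must then approximate $T$ orthonormal vectors, and its average squared error is at least $1-L/T$.

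### 5.3 Sketch of Main Result (upper bound)

The query stores $\alpha$ as $(\zeta^{\alpha_1},\dots,\zeta^{\alpha_D})$, where $\zeta$ is a primitive $N$th root of unity. Fejér interpolation gives a bivariate polynomial $b$ with $b(x,\zeta^a)=x^a$ and $|b|\le1$ on $\mathbb D^2$. A product of $D$ copies of $b$ evaluates the requested monomial and is still bounded by $1$. All intermediate values are bounded as well, so a network can follow the computation with bounded weights.

## 6 Discussion

For analytic DeepSets, simulating one pairwise feature costs nearly as much as approximating every symmetric function. Raising the order of pooling does not remove the obstruction, which reappears at the next order.

Zweig and Bruna suspected that equivariant layers would add little approximation power. Theorem 2.6 shows that on some targets they add a great deal, reducing the width from $T$ to at most $D+1$. In the worst case the suspicion is borne out, since width $(L^*)^{\Omega(1)}$ is still necessary.

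### 6.1 Limitations

The factor $1+D/N$ remains open, as do the constants in the exponents of Theorems 2.5 and 2.6. Our approximation bounds assume analyticity, and by [9, 18] they fail for arbitrary continuous maps. Our distributions have strongly dependent columns. The distribution $\mu$ can be given a smooth positive density at arbitrarily small loss (Remark 4), but we make no claim about independent set elements.

# Appendices

## A Preliminaries

### A.1 Notation

For $\alpha\in\mathbb N^D$ and $v\in\mathbb C^D$, let $|\alpha|=\sum_d\alpha_d$ and $v^\alpha=\prod_dv_d^{\alpha_d}$. We fix $\zeta=e^{2\pi\mathrm i/N}$ and write $\zeta^\alpha$ for the vector $(\zeta^{\alpha_1},\dots,\zeta^{\alpha_D})$. The entrywise product of vectors is $u\circ v$.

### A.2 Power Sums and a Chain Rule

For $z\in\mathbb C^M$ and $j\ge1$, let $p_j(z)=j^{-1/2}\sum_nz_n^j$. For a partition $\lambda$, let $p_\lambda=\prod_ip_{\lambda_i}$, with $p_\varnothing=1$. The $p_\lambda$ span the symmetric polynomials in $z$. We need the following case of their orthogonality relations.

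**Theorem A.1** ([7, Theorem 2.1]; see also [8, 12]). Let $z$ be the eigenvalues of a Haar-distributed $M\times M$ unitary matrix. For $1\le j\le M$ and every partition $\lambda$,

$$\mathbb E\big[p_\lambda(z)\overline{p_j(z)}\big]=\mathbf 1_{\lambda=(j)}.$$

**Lemma A.2.** Let $z$ be as above, let $F=(F_1,\dots,F_L)$ be symmetric analytic functions on $\mathbb C^M$, and let $\rho$ be analytic. For $1\le j\le M$,

$$\mathbb E\big[\rho(F)\,\overline{p_j}\big]=\sum_{l=1}^L\partial_l\rho(F(0))\;\mathbb E\big[F_l\,\overline{p_j}\big].$$

*Proof.* Put $w^0=F(0)$. There are analytic functions $\rho_{ll'}$ such that

$$\rho(w)=\rho(w^0)+\sum_l\partial_l\rho(w^0)(w_l-w_l^0)+\sum_{l,l'}(w_l-w^0_l)(w_{l'}-w^0_{l'})\rho_{ll'}(w).$$

Constants are orthogonal to $p_j$. After substituting $w=F(z)$, each term of the last sum is a product $GG'$ of two symmetric analytic functions that vanish at $0$.

The Taylor polynomials of $G$ and $G'$ are combinations of $p_\lambda$ with $\lambda\ne\varnothing$. Their products are combinations of $p_\lambda$ with at least two parts, so they are orthogonal to $p_j$ by Theorem A.1. The Taylor polynomials converge uniformly on $(S^1)^M$, so $GG'$ is orthogonal to $p_j$ too. ∎

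## B Exact Statement of Main Result

### B.1 Theorem Statement

Fix $k,N,D$ as in Theorem 2.5, and set $M=N-k$ and $\tau=e^{2\pi\mathrm i/(kN)}$.

**Indices.** Choose $k$ disjoint blocks of $\lfloor D/k\rfloor$ coordinates. Let $\mathcal A_i$ be the set of multi-indices supported on block $i$ whose degree is between $1$ and $\lfloor N/k\rfloor-1$. Then $|\mathcal A_i|=T_k$. Put

$$\mathcal A=\{\alpha^1+\dots+\alpha^k:\alpha^i\in\mathcal A_i\},\qquad c=\Big(\frac1{|\mathcal A|}\sum_{\alpha\in\mathcal A}\frac1{|\alpha|}\Big)^{1/2}\le1.$$

Each $\alpha\in\mathcal A$ determines its parts $\alpha^i$, so $|\mathcal A|=T_k^k$. Moreover $1\le|\alpha|\le M<N$.

**Distribution.** Draw the following independently:

- $z\in(S^1)^M$, the eigenvalues of a Haar unitary matrix, in random order;
- $q_1$, uniform on the $N$th roots of $-1$, and $q_2,\dots,q_D$, each uniform on the $N$th roots of $1$;
- $\alpha\in\mathcal A$, with probability $1/(c^2|\mathcal A||\alpha|)$.

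Let $\mu_k$ be the law of

$$X(z,q,\alpha)=\big(z_1q,\ \dots,\ z_Mq,\ \ \zeta^{\alpha^1},\ \tau\zeta^{\alpha^2},\ \dots,\ \tau^{k-1}\zeta^{\alpha^k}\big).$$

The first $M$ columns form the cluster, and column $M+i$ is the $i$th query.

**Target.** For scalars $x,y$ and vectors $u,v\in\mathbb C^D$, define

$$\ell(y)=\frac1N\sum_{j=0}^{N-1}y^j,\qquad b(x,y)=\sum_{a=0}^{N-1}x^a\,\ell(\zeta^{-a}y)^2,\qquad\chi(v)=\frac{v_1^N+v_2^N}2,$$

$$\kappa(v,u)=\Big(\frac1k\sum_{j=1}^k\chi(u)^j\Big)\prod_{d=1}^Db(v_d,u_d),$$

$$h(v,u^1,\dots,u^k)=\big(1-\chi(v)^k\big)\prod_{i=1}^k\kappa(v,\tau^{1-i}u^i).$$

The hard function is

$$g_k(X)=c\sum_{n_0,\dots,n_k=1}^Nh(x_{n_0},x_{n_1},\dots,x_{n_k}).$$

**Theorem B.1.** The pair $(g_k,\mu_k)$ satisfies Theorem 2.5, and the pair $(g,\mu)=(g_1,\mu_1)$ satisfies Theorem 2.4.

Note that $T_1=T$, and that $g_k\in\mathrm{Sym}^{k+1}_1$ by definition.

### B.2 Proof Roadmap

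Appendix C proves the lower bound and shows that it is sharp for $k=1$. It uses one identity for $g_k$, which Appendix D verifies directly along with the sup-norm bound. Appendix E proves efficiency, completing Theorem B.1. Appendix F proves Theorem 2.6.

## C Lower Bound of Main Result

### C.1 An Orthonormal Family

For $\beta\in\mathcal A$, let $e_\beta(z,q)=q^\beta p_{|\beta|}(z)$. These functions have norm one by Theorem A.1. If $\beta\ne\beta'$, then $0<|\beta_d-\beta'_d|<N$ for some $d$, and so $\mathbb E\,q_d^{\beta_d-\beta'_d}=0$. Hence the family is orthonormal.

Lemma D.1 shows that

$$g_k(X(z,q,\alpha))=c\sum_{n=1}^Mx_n^\alpha=c\sqrt{|\alpha|}\;e_\alpha(z,q).\tag{1}$$

Each value of $\alpha$ therefore contributes exactly $1/|\mathcal A|$ to $\|g_k\|^2_{L_2(\mu_k)}$. In particular, this norm is $1$.

For a function $F$ of $X$, define the vector $\widehat F(\alpha)\in\mathbb C^{\mathcal A}$ by

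$$\widehat F(\alpha)_\beta=\mathbb E_{z,q}\big[F(X(z,q,\alpha))\,\overline{e_\beta(z,q)}\big].$$

### C.2 Subspace Lemma

**Lemma C.1.** For every $f\in\mathrm{Sym}^k_L$, there is a subspace $W\subseteq\mathbb C^{\mathcal A}$ of dimension at most $kLT_k^{k-1}$ that contains $\widehat f(\alpha)$ for all $\alpha\in\mathcal A$.

*Proof.* Write $f=\rho(\phi_1,\dots,\phi_L)$. For fixed $q$ and $\alpha$, the map $z\mapsto\phi_l(X(z,q,\alpha))$ is symmetric and analytic on $\mathbb C^M$. Its value $w_l(\alpha)$ at $z=0$ does not depend on $q$. Apply Lemma A.2 with $j=|\beta|$, multiply by $\overline{q^\beta}$, and average over $q$. This gives

$$\widehat f(\alpha)=\sum_{l=1}^L\partial_l\rho(w(\alpha))\;\widehat{\phi_l}(\alpha).\tag{2}$$

Now consider a tuple $(n_1,\dots,n_k)$ in the sum defining $\phi_l$. If it contains all $k$ query indices, then it contains no cluster index. Its term is constant in $(z,q)$ and contributes zero to $\widehat{\phi_l}(\alpha)$.

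Group the remaining tuples by the first query they omit. We obtain

$$\widehat{\phi_l}(\alpha)=\sum_{i=1}^ky_{l,i}(\alpha),$$

where the vector $y_{l,i}(\alpha)$ does not depend on $\alpha^i$. Each $y_{l,i}$ thus takes at most $T_k^{k-1}$ values. Let $W$ be the span of these values over all $l$ and $i$. By (2), it contains every $\widehat f(\alpha)$. ∎

### C.3 Proof of Lower Bound

Let $\delta_\alpha$ be the standard basis vectors of $\mathbb C^{\mathcal A}$, and let $\Pi$ be the orthogonal projection onto $W$. By (1), Bessel's inequality and Lemma C.1, for each fixed $\alpha$,

$$\mathbb E_{z,q}|f-g_k|^2\ \ge\ \big\|\widehat f(\alpha)-c\sqrt{|\alpha|}\,\delta_\alpha\big\|^2\ \ge\ c^2|\alpha|\big(1-\|\Pi\delta_\alpha\|^2\big).$$

We average over $\alpha$ and use $\sum_\alpha\|\Pi\delta_\alpha\|^2=\operatorname{tr}\Pi=\dim W$. The result is

$$\|f-g_k\|^2_{L_2(\mu_k)}\ \ge\ 1-\frac{\dim W}{|\mathcal A|}\ \ge\ 1-\frac{kL}{T_k}.\qquad∎$$

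### C.4 Sharpness for DeepSets

Let $k=1$. Since the classes $\mathrm{Sym}_L$ increase with $L$, it suffices to treat $1\le L\le T$. We pool $L$ of the power sums and store the identity of the query as an offset in the first feature.

Enumerate $\mathcal A=\{\beta_1,\dots,\beta_T\}$. The points $\zeta^{\beta_j}$ are distinct, so there is a polynomial $\iota$ with $\iota(\zeta^{\beta_j})=j-1$. For $l\le L$, set

$$\psi_l(v)=(1-\chi(v))\,v^{\beta_l}+\mathbf 1_{l=1}\,3N\chi(v)\iota(v).$$

The function $\chi$ is $0$ on the cluster and $1$ on the query. When $\alpha=\beta_j$, we therefore have

$$\phi_l=\sum_{n\le M}x_n^{\beta_l}+\mathbf 1_{l=1}\,3N(j-1).$$

In particular, $\phi_1$ lies in the closed disc $\Omega_j$ of radius $N$ around $3N(j-1)$. Also, if $j\le L$, then $c\phi_j=g$ by (1).

The discs $\Omega_1,\dots,\Omega_T$ are disjoint, so their union has connected complement. By Runge's theorem, for each $\delta>0$ there are polynomials $\pi_l$ with $|\pi_l-\mathbf 1_{l=j}|\le\delta$ on every $\Omega_j$. Take

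$$\rho(w)=c\sum_{l=1}^L\pi_l(w_1)\,w_l.$$

As $\delta\to0$, the function $\rho(\phi_1,\dots,\phi_L)$ converges uniformly on the support of $\mu$. Its limit is $g$ when $j\le L$ and $0$ when $j>L$. Each of the $T-L$ omitted indices contributes $1/T$, so the squared error tends to $1-L/T$. ∎

**Remark 4.** For $0<t<1$, let $\mu^{(t)}$ be obtained from $\mu$ by replacing each entry $x$ with an independent draw from the Poisson kernel at $tx$. This distribution has a smooth positive density on the torus. Given the original input $X$, the expectation of any analytic $F$ is $F(tX)$. Since $f(t\,\cdot)\in\mathrm{Sym}_L$ whenever $f\in\mathrm{Sym}_L$, Jensen's inequality gives, for $L\le T$,

$$\|f-g\|_{L_2(\mu^{(t)})}\ \ge\ \|f(t\,\cdot)-g(t\,\cdot)\|_{L_2(\mu)}\ \ge\ \sqrt{1-L/T}-\|g-g(t\,\cdot)\|_\infty.$$

As $t\to1$, the last term tends to $0$ and $\|g\|_{L_2(\mu^{(t)})}$ tends to $1$.

## D Properties of the Hard Function

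**Lemma D.1.**

1. We have $b(x,\zeta^a)=x^a$ for $0\le a<N$, and $|b|\le1$ on $\mathbb D^2$.
2. We have $\|h\|_\infty\le2$ and $\|g_k\|_\infty\le2N^{k+1}$.
3. Identity (1) holds.

*Proof.* The polynomial $\ell$ equals $1$ at $1$ and vanishes at the other $N$th roots of unity. This gives $b(x,\zeta^a)=x^a$. For $x,y\in\mathbb D$, the discrete Parseval identity gives

$$|b(x,y)|\le\sum_{a=0}^{N-1}|\ell(\zeta^{-a}y)|^2=\frac1N\sum_{j=0}^{N-1}|y|^{2j}\le1.$$

This proves part 1. Since $|\chi|\le1$ on $\mathbb D^D$, we also have $|\kappa|\le1$, and part 2 follows.

For part 3, note that $q_1^N+q_2^N=0$, so $\chi$ vanishes on every multiple of $q$. On the $i'$th query, $\chi$ equals $\tau^{N(i'-1)}$, which is a $k$th root of unity. Hence $1-\chi(x_{n_0})^k$ is $1$ for cluster columns and $0$ for queries.

Next consider the factor $\frac1k\sum_{j=1}^k\chi(\tau^{1-i}x_{n_i})^j$. It is $0$ on cluster columns. On the $i'$th query it equals $\frac1k\sum_{j=1}^k\tau^{N(i'-i)j}=\mathbf 1_{i'=i}$.

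The only surviving terms of $g_k$ therefore have $n_0\le M$ and $n_i=M+i$ for all $i\ge1$. For such a term $\tau^{1-i}x_{n_i}=\zeta^{\alpha^i}$, and part 1 gives

$$h=\prod_{i=1}^kx_{n_0}^{\alpha^i}=x_{n_0}^\alpha=q^\alpha z_{n_0}^{|\alpha|}.$$

Summing over $n_0$ yields (1). ∎

## E Upper Bound of Main Result

We first compute $h$ exactly with a circuit whose values stay in the unit disc. We then replace each gate by a small network.

### E.1 Exact Representation

A *bounded circuit with parameters $(S,\Delta,K)$* has layers $0,\dots,\Delta$, each holding at most $S$ values. Layer $0$ holds the inputs and the constant $1$. Each later value is a gate

$$\Big(\sum_jc_jy_j\Big)^a,\qquad 1\le a\le K,\qquad\sum_j|c_j|\le S,$$

where the $y_j$ are the values of the previous layer. We require $|\sum_jc_jy_j|\le1$ whenever the inputs lie in $\mathbb D$. The output is any linear form in the last layer with $\sum_j|c_j|\le S$.

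Gates with $a=1$ carry values forward. Two linear forms with values in $\mathbb D$ can be multiplied in one layer, because

$$yy'=\Big(\frac{y+y'}2\Big)^2-\Big(\frac{y-y'}2\Big)^2.$$

Powers up to $N$ take one layer if $K=N$, and $O(\log N)$ layers if $K=2$.

To compute $h$, we form in turn:

1. the powers of the input coordinates;
2. the required values of $\ell$ and $\chi$, and their powers;
3. the products $x^a\ell(\zeta^{-a}y)^2$, and their sums $b$;
4. the factors $\frac1k\sum_j\chi^j$ and $\frac12(1-\chi^k)$.

All of these lie in $\mathbb D$, by Lemma D.1 in the case of $b$. A binary tree then multiplies the $k(D+1)+1$ factors of $h/2$. Since $k\le D$, this takes $O(\log D)$ layers. Finally we scale by $2c$.

Thus $ch$ has a bounded circuit with $S=\mathrm{poly}(N,D)$. Its depth is $\Delta=O(\log D)$ if $K=N$, and $\Delta=O(\log ND)$ if $K=2$.

### E.2 Approximate Representation

**Lemma E.1.** Consider a bounded circuit with parameters $(S,\Delta,K)$. Suppose that $\sigma=\exp$, or that $K=2$ and $\sigma$ is analytic and non-affine. For each $\epsilon\in(0,1)$, some $\sigma$-network approximates the circuit within $\epsilon$ on inputs in $\mathbb D$. It has $\Delta+1$ hidden layers, width $\mathrm{poly}(S,\Delta,K,\log\frac1\epsilon)$, and weights $O(1)$.

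*Proof.* We first approximate one gate, using the averaging device of [20]. Let $J>K$ and $\gamma=e^{2\pi\mathrm i/J}$. For an analytic function $E(\xi)=\sum_nE_n\xi^n$ with $E_a\ne0$, set

$$G_a(\xi)=\frac1{JE_a}\sum_{j=0}^{J-1}\gamma^{-aj}E(\gamma^j\xi)=\xi^a+\frac1{E_a}\sum_{i\ge1}E_{a+iJ}\,\xi^{a+iJ}.$$

Let $B=\max_{|\xi|=4}|E(\xi)|$. Cauchy's estimate $|E_n|\le B4^{-n}$ gives

$$|G_a(\xi)-\xi^a|\le\frac{B\,2^{-J}}{|E_a|}\qquad\text{for }|\xi|\le2.$$

If $\sigma=\exp$, take $E(\xi)=e^{a\xi}$. Then $E_a=a^a/a!\ge1$ and $B\le e^{4K}$. Otherwise, fix $\xi_0$ with $\sigma'(\xi_0)\sigma''(\xi_0)\ne0$ and take $E(\xi)=\sigma(\xi_0+\xi)$. Then $B$, $1/|E_1|$ and $1/|E_2|$ are constants. In both cases $G_a$ is a layer of $J$ neurons. Its error is at most $\delta$ once $J\ge C(K+\log\frac1\delta)$, where $C$ depends only on $\sigma$.

Prepend to the circuit a layer of $a=1$ gates that copies layer $0$, and replace every gate by the corresponding $G_a$. Let $\eta_i$ be the largest error in layer $i$, so that $\eta_0=0$. If $S\eta_{i-1}\le1/K$, then the arguments in layer $i$ have modulus at most $1+1/K$. On that disc, $\xi^a$ is $3K$-Lipschitz. Hence

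$$\eta_i\le3KS\,\eta_{i-1}+\delta.$$

Choose $\delta=\epsilon(4KS)^{-\Delta-2}$. By induction, $\eta_i\le(4KS)^i\delta$ and $S\eta_i\le\epsilon/(4K)$ for all $i\le\Delta+1$. The output error is therefore at most $\epsilon$.

The first-layer weights and all biases are $O(1)$. Every other weight has modulus at most $KS/(J|E_a|)$ for the relevant $a$, which is $O(1)$ if we also take $J\ge KS$. The width is at most $SJ$. ∎

### E.3 Proof of Upper Bound

Apply Lemma E.1 to the circuit for $ch$ with accuracy $\epsilon/N^{k+1}$, taking $K=N$ for $\sigma=\exp$ and $K=2$ otherwise. Summing over the $N^{k+1}$ tuples gives error at most $\epsilon$. Since $k\le N$, the width is $\mathrm{poly}(N,D,\log\frac1\epsilon)$. So $g_k$ is efficient, and Theorem B.1 is proved. ∎

## F Equivariant Layers

### F.1 Proof of Theorem 2.6, Part 1

Take $k=1$, and let $\phi_d=\sum_n\chi(x_n)x_{dn}$ for $d\le D$. On the support of $\mu$, the vector $(\phi_1,\dots,\phi_D)$ is the query $\zeta^\alpha$. Therefore

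$$\phi_{D+1}:=c\sum_{n=1}^Nh\big(x_n,(\phi_1,\dots,\phi_D)\big)=c\sum_{n\le M}x_n^\alpha=g.\qquad∎$$

### F.2 A Hard Function on Two Clusters

For part 2 we replace the query by a second cluster. Let $m,r,Q$ be as in the theorem, and put $m'=N-m$ and $R=Q^r$. Since $m\ge3$ and $m'-m\in\{1,2\}$, neither of $m,m'$ divides the other.

Define monomials $w_{ij}(v)$ for $1\le i\le r$ and $0\le j<Q$ as follows.

- If $m\le D-1$, let $w_{i0}=v_D$, and let $w_{ij}=v_{(i-1)(Q-1)+j}$ for $j\ge1$.
- If $m>D-1$, let $w_{ij}=v_i^jv_D^{Q-1-j}$, and then multiply each $w_{1j}$ by $v_D^{m-r(Q-1)}$.

In both cases, the $R$ products $\prod_iw_{ij_i}$ are distinct monomials of degree $m$.

Let $\Lambda_i(v)=\operatorname{diag}(w_{i0},\dots,w_{i,Q-1})$, let $U$ be the unitary $Q\times Q$ Fourier matrix, and let $\mathbf 1$ be the all-ones vector. Following [5], define

$$H(v)=Q^{-1/2}\,\mathbf 1^\top\Lambda_1U\Lambda_2U\cdots U\Lambda_r\mathbf 1=\sum_{|\alpha|=m}H_\alpha v^\alpha.$$

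This polynomial has exactly $R$ nonzero coefficients, each of modulus $R^{-1/2}$. On $\mathbb D^D$ all the matrices are contractions, so $|H|\le\sqrt Q$. Set

$$\tilde g(X)=\frac1{mm'}\sum_{n,n'=1}^Nx_{Dn'}^{\,m'-m}\,H(x_n\circ x_{n'}).$$

Since $mm'\ge(N^2-4)/4\ge N^2/5$, we have $\|\tilde g\|_\infty\le5\sqrt Q$.

Each $w_{ij}$ is a product of at most two powers with exponent at most $N$. The matrix product can be evaluated in a binary tree of depth $O(\log D)$, and the entries of every partial product lie in $\mathbb D$. So does $H/\sqrt Q$. The summand of $\tilde g$ therefore has a bounded circuit with the same parameters as in Section E.1. By Lemma E.1, $\tilde g$ is efficient.

Let $\omega$ and $\omega'$ be primitive roots of unity of orders $m$ and $m'$. Let $\tilde\mu$ be the law of

$$X(u,v)=\big(u,\omega u,\dots,\omega^{m-1}u,\ \ v,\omega'v,\dots,\omega'^{\,m'-1}v\big),$$

where $u$ and $v$ are independent and uniform on $(S^1)^D$.

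For $|\alpha|=m$, let $\alpha'$ be obtained by adding $m'-m$ to $\alpha_D$, so that $|\alpha'|=m'$. Because neither cluster size divides the other, $\sum_nx_n^\alpha=mu^\alpha$ and $\sum_nx_n^{\alpha'}=m'v^{\alpha'}$. Hence

$$\tilde g(X(u,v))=\sum_\alpha H_\alpha\,u^\alpha v^{\alpha'}.\tag{3}$$

In particular $\|\tilde g\|_{L_2(\tilde\mu)}=1$.

### F.3 Rank Lemma

Let $\mathcal H$ be the space of homogeneous polynomials of degree $m$ in $u$, and $\mathcal H'$ the space of those of degree $m'$ in $v$. We identify each element of $\mathcal H\otimes\mathcal H'$ with its matrix of monomial coefficients.

**Lemma F.1.** For $f\in\mathrm{Eq}_L$, the part of $f(X(u,v))$ of bidegree $(m,m')$ has rank at most $2L$.

*Proof.* The substitutions $u\mapsto\omega u$ and $v\mapsto\omega'v$ each permute the columns of $X(u,v)$. So the Taylor series of $f$ and of every $\phi_l$ contain only bidegrees $(am,a'm')$ with $a,a'\in\mathbb N$. We denote these parts by superscripts $aa'$. Put

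$$\mathcal U=\operatorname{span}_l\{\phi_l^{10}\},\qquad\mathcal V=\operatorname{span}_l\{\phi_l^{01}\},\qquad\mathcal W=\mathcal U\otimes\mathcal H'+\mathcal H\otimes\mathcal V.$$

The spaces $\mathcal U$ and $\mathcal V$ have dimension at most $L$, so every element of $\mathcal W$ has rank at most $2L$.

We show by induction that $\phi_l^{11}\in\mathcal W$. Splitting the sum by cluster gives

$$\phi_l=\Psi(u,\phi_1,\dots,\phi_{l-1})+\Psi'(v,\phi_1,\dots,\phi_{l-1}),$$

where $\Psi(u,w)=\sum_j\psi_l(\omega^ju,w)$ and $\Psi'$ is defined likewise. Expand the first summand around the constants $\phi_i^{00}$:

$$\Psi=\sum_{\nu\in\mathbb N^{l-1}}\Psi_\nu(u)\prod_{i<l}(\phi_i-\phi_i^{00})^{\nu_i}.$$

Only finitely many terms contribute to bidegree $(m,m')$. In each contribution, the whole degree in $v$ comes from a single factor $\phi_i-\phi_i^{00}$, because degrees in $v$ are multiples of $m'$. There are two possibilities.

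- That factor supplies $\phi_i^{01}$. Then the contribution lies in $\mathcal H\otimes\mathcal V$.
- That factor supplies $\phi_i^{11}$. Then the other factors supply a constant, and the contribution lies in $\mathcal W$ by induction.

For $l=1$ there are no contributions. The summand $\Psi'$ is handled in the same way, with $u$ and $v$ exchanged. This completes the induction.

The same expansion with $\rho$ in place of $\Psi$ gives $f^{11}\in\mathcal W$. ∎

### F.4 Proof of Theorem 2.6, Part 2

The monomials in $(u,v)$ are orthonormal. By (3), $\tilde g$ has bidegree $(m,m')$, and its coefficient matrix $G$ has exactly $R$ nonzero singular values, all equal to $R^{-1/2}$. We project onto this bidegree and apply Lemma F.1 and the Eckart–Young theorem [10]. For every $f\in\mathrm{Eq}_L$,

$$\|f-\tilde g\|^2_{L_2(\tilde\mu)}\ \ge\ \min_{\operatorname{rank}F\le2L}\|F-G\|_{\mathrm F}^2\ \ge\ 1-\frac{2L}{Q^r}.\qquad∎$$
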